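# The Minimax Regret of Stage-wise Conservative Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear bandits in which the expected reward of every action must be at least a fraction $1-\alpha$ of a baseline's expected reward. Let $m$ be $\alpha$ times a known lower bound on the baseline reward, and let $\kappa$ bound the baseline's suboptimality. At a fixed confidence level, and for $d\ge 3$ with $d\gtrsim\log\log\frac1{\kappa+m}$, we show that the minimax regret is, up to constant factors,
$$\min\Big\{\kappa T,\ \ d\sqrt T+\frac{(\kappa+m)\,d^2}{m^2}\log\frac{e}{\kappa+m}\Big\}.$$
In particular, the logarithm is unavoidable. For $\kappa\ge m$ we also determine the dependence on the failure probability. The upper bound comes from *stage-wise conservative phased elimination* (SCPE), which tolerates adaptively chosen baselines with unknown rewards. SCPE plays $O(d^2m^{-2}\log(e/m))$ conservative actions, whatever the horizon. The corresponding guarantee of Moradipari, Thrampoulidis and Alizadeh is $O(d^2m^{-4}\log T)$. Finally, a variant that uses only linear optimization attains the same rates at fixed confidence, up to an iterated logarithm in the additive term.

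## 1 Introduction

A learner that replaces an established policy, such as a standard therapy, may be forbidden to do much worse than that policy in any single round. Khezeli and Bitar [2] formalized this requirement for linear bandits. Moradipari, Thrampoulidis and Alizadeh [1] treated general convex action sets with two algorithms, SCLTS and SCLUCB. Their regret bounds have two parts: the regret of an unconstrained algorithm, and the cost of the rounds spent near the baseline.

In this paper we improve both parts and prove a matching lower bound. The table compares the guarantees at fixed confidence. Noise and norm bounds are treated as constants, iterated logarithms are omitted from the last column, and $\kappa_l\ge0$ is a lower bound on the baseline's suboptimality.

| Algorithm | Leading regret term | Conservative rounds |
|---|---|---|
| SCLTS [1] | $d^{3/2}\sqrt{T\log d}\,\log^{3/2}T$ | $\dfrac{d^2\log T}{m^2(\kappa_l+m)^2}$ |
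| SCLUCB [1] | $d\sqrt T\log T$ | $\dfrac{d^2\log T}{m^2(\kappa_l+m)^2}$ |
| SCPE and SCPE2 (Section 3) | $d\sqrt T$ | $\dfrac{d^2}{m^2}\log\dfrac e{\kappa_l+m}$ |

The entries for [1] use the best possible exploration variance, $\sigma_\zeta^2=1/d$ in their notation. Their algorithms take $\kappa_l$ as an input, while ours do not. Our lower bound (Section 4) holds on instances that satisfy all the assumptions of [1].

### 1.1 The Stage-wise Conservative Linear Bandit Problem

**Linear bandit.** In round $t=1,\dots,T$ the learner picks $x_t$ from a known set $\mathcal X\subset\mathbb R^d$ and observes $y_t=\langle x_t,\theta_\star\rangle+\xi_t$. The parameter $\theta_\star$ is unknown.

**Baseline actions and stage-wise constraint.** Before acting, the learner is shown a baseline action $x_{b_t}\in\mathcal X$, which may depend on the past. Its expected reward $r_{b_t}=\langle x_{b_t},\theta_\star\rangle$ need not be known. For a known $\alpha\in(0,1)$, round $t$ is *safe* if
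$$\langle x_t,\theta_\star\rangle\ge(1-\alpha)r_{b_t}.$$

**Regret.** Let $x_\star$ maximize $\langle x,\theta_\star\rangle$ over $\mathcal X$, and let $\Delta(x)=\langle x_\star-x,\theta_\star\rangle$. The regret is $R(T)=\sum_{t\le T}\Delta(x_t)$.

### 1.2 Previous work

**Linear stochastic bandits.** Optimistic algorithms have regret $O(d\sqrt T\log T)$ [3]. We build on phased elimination with optimal designs [4, Chapter 22], placing the design on differences of actions as in [5]. Without constraints, expected regret $O(d\sqrt T)$ is already known. It is obtained in [6] by elimination, with larger failure probabilities in late phases, a device we also use. Gopalan [7] obtains it with a linear optimization oracle and a Gaussian comparison argument. Designs based on Gaussian width, which we use in Section 3.1, appear in [8].

**Conservativeness and safety.** Cumulative baseline constraints were studied in [9, 10]. For the stage-wise constraint, the idea of mixing the baseline with an exploratory action is due to [2], and [1] is the work closest to ours. Later extensions treat several agents [11] or several tasks [12]. The count of conservative episodes in [11] has the same dependence on $m$ and $\kappa_l$ as in [1].

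Algorithms for a general unknown linear constraint [13, 14] apply when the baseline is fixed and its reward is known. They give $\tilde O(d\sqrt T/m)$ in the worst case, so the slack multiplies the leading term. A safe elimination method for finite star-convex sets also appears in [14]. We know of no earlier matching lower bound for the cost of the stage-wise baseline constraint.

**Unknown reward shifts.** Randomizing the action to cancel an unknown additive term is a technique from semiparametric bandits [15, 16], and it is combined with experimental design in [17]. We use it to cancel the baseline's reward.

### 1.3 Model Assumptions

**Notation.** We write $\|x\|_V^2=x^\top Vx$ and $a\wedge b=\min\{a,b\}$. The letters $C,c$ denote positive universal constants.

**Assumption 1.** Given everything that precedes $y_t$, the noise satisfies $\mathbb E e^{u\xi_t}\le e^{u^2R^2/2}$ for all real $u$, where $R$ is known.

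**Assumption 2.** The set $\mathcal X$ is compact and convex. Every $x\in\mathcal X$ satisfies $\langle x,\theta_\star\rangle\le1$ and $\Delta(x)\le W$, where $W$ is known.

**Assumption 3.** For all $t$, we have $r_{b_t}\ge r_l>0$ and $0\le\kappa_l\le\Delta(x_{b_t})\le\kappa_h$. Of these constants, only $r_l$ is known.

In [1], $\|x\|\le L$ and $\|\theta_\star\|\le S$, so one can take $W=2LS$. We do not need their requirement that $\mathcal X$ contain the unit ball. Put
$$m=\alpha r_l,\quad\sigma^2=R^2+1,\quad\Lambda=\log\frac1\delta,\quad D=d+\Lambda,\quad H_\kappa=\log_2\frac{4W}{\kappa+m},$$
where $\delta\in(0,1)$ is the failure probability. Without loss of generality $\kappa_h\le W$ and $m\le W$, so $H_{\kappa_l}\ge H_{\kappa_h}\ge1$.

## 2 Stage-wise Conservative Phased Elimination (SCPE) Algorithm

The algorithms of [1] perturb the baseline by a fixed amount until $x_\star$ is provably safe. SCPE instead mixes the baseline with actions that may still be optimal. Each phase halves the largest gap among those actions, so their weight in the mixture can double.

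For integers $\ell$, let $\epsilon_\ell=W2^{-\ell}$. Let $\ell_\star$ be the integer with $\epsilon_{\ell_\star}\le\sigma\sqrt{dD/T}<2\epsilon_{\ell_\star}$. For $\ell\ge0$ put
$$\delta_\ell=\frac{\delta}{10\,(1+\min\{\ell,|\ell-\ell_\star|\})^2},\qquad D_\ell=d+\log\frac1{\delta_\ell},\qquad n_\ell=\frac{1024\,\sigma^2dD_\ell}{(\epsilon_\ell\wedge m)^2}.$$
Then $\sum_\ell\delta_\ell\le\pi^2\delta/20<\delta/2$.

**Algorithm 1 (SCPE).** Set $\mathcal A_{-1}=\mathcal A_0=\mathcal X$. For $\ell=0,1,\dots$, until $T$ rounds have been played:

1. Compute a design $\pi_\ell$ on pairs $(a,a')\in\mathcal A_\ell^2$ that satisfies (1) below. Schedule each pair for $\lceil n_\ell\pi_\ell(a,a')\rceil$ rounds.
2. In a round $t$ with scheduled pair $(a,a')$:
   - Put $z_t=a-a'$ and draw a uniform sign $\zeta_t$. Let $a_t=a$ if $\zeta_t=1$, and $a_t=a'$ otherwise.
   - If $\epsilon_\ell>m$ and $x_{b_t}\in\mathcal A_{\ell-1}$, set $\rho_t=m/\epsilon_\ell$. Otherwise set $\rho_t=1$.
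   - Play $x_t=(1-\rho_t)x_{b_t}+\rho_ta_t$ and observe $y_t$.
3. Summing over the rounds of this phase, set $V=\sum z_tz_t^\top$ and $\hat\theta_\ell=V^{-1}\sum(2\zeta_ty_t/\rho_t)\,z_t$.
4. Set $\mathcal A_{\ell+1}=\{x\in\mathcal A_\ell:\ \max_{x'\in\mathcal A_\ell}\langle x'-x,\hat\theta_\ell\rangle\le3\epsilon_\ell/8\}$.

### 2.1 Algorithm description

#### 2.1.1 The active set

Let $\mathcal Z_\ell=\mathcal A_\ell-\mathcal A_\ell$. All inverses are taken on the span of $\mathcal Z_\ell$. If that span is $\{0\}$, we set $\hat\theta_\ell=0$. The Kiefer–Wolfowitz theorem [4, Theorem 21.1] gives a distribution $\pi_\ell$ on at most $d(d+1)/2$ pairs such that
$$\max_{z\in\mathcal Z_\ell}\|z\|^2_{M^{-1}}\le d,\qquad M=\mathbb E_{\pi_\ell}\big[(a-a')(a-a')^\top\big].\tag{1}$$
Thus $V\succeq n_\ell M$. Since $m\le 1$, phase $\ell$ lasts $T_\ell\le n_\ell+d^2\le2n_\ell$ rounds. The algorithm aims to maintain
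$$\{x\in\mathcal X:\Delta(x)\le\epsilon_\ell/2\}\ \subseteq\ \mathcal A_\ell\ \subseteq\ \{x\in\mathcal X:\Delta(x)\le\epsilon_\ell\},\tag{2}$$
which holds for $\ell=-1$ and $\ell=0$.

#### 2.1.2 Conservative actions

A round is *conservative* if $\rho_t<1$, and $N_T^c$ is the set of such rounds. The test $x_{b_t}\in\mathcal A_{\ell-1}$ replaces knowledge of $r_{b_t}$: a baseline that fails it is worse than every active action.

**Lemma 2.1.** Suppose (2) holds for $\ell-1$ and $\ell$. For every round $t$ of phase $\ell$ and every $a\in\mathcal A_\ell$, the action $x=(1-\rho_t)x_{b_t}+\rho_ta$ satisfies
$$\langle x,\theta_\star\rangle\ge r_{b_t}-m\ge(1-\alpha)r_{b_t},\qquad\Delta(x)\le\min\{2\epsilon_\ell,\ \kappa_h+m\}.$$
If the round is conservative, then $\kappa_l+m<3\epsilon_\ell$.

**Proposition 2.2.** Let $\mathcal E$ be the event that (2) holds in every phase that is started. Then $\mathbb P(\mathcal E)\ge1-\delta$, and on $\mathcal E$ all rounds are safe.

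## 3 Regret Analysis

We separate the phases in which all active actions are automatically safe from the earlier ones. The following is immediate from Lemma 2.1.

**Proposition 3.1.** On $\mathcal E$, we have $R(T)\le(\kappa_h+m)T$ and
$$R(T)\le\underbrace{\sum_{\ell:\,\epsilon_\ell\le m}2\epsilon_\ell T_\ell}_{\text{Term I}}+\underbrace{\sum_{\ell:\,\epsilon_\ell>m}\min\{2\epsilon_\ell,\kappa_h+m\}\,T_\ell}_{\text{Term II}}.$$

Bounding the two terms gives our main upper bound.

**Theorem 3.2.** Under Assumptions 1–3, on the event $\mathcal E$, SCPE is safe in every round and
$$R(T)\le C\sigma\sqrt{dDT}+C(\kappa_h+m)\,\frac{\sigma^2d\,H_{\kappa_h}(D+\log H_{\kappa_h})}{m^2}.$$

**Theorem 3.3.** On the same event,
$$|N_T^c|\le C\,\frac{\sigma^2d\,H_{\kappa_l}(D+\log H_{\kappa_l})}{m^2}.$$

**Remark 3.1.** The count in [1] grows with $T$ and carries a factor $(LS)^2/(\kappa_l+m)^2$. Ours is independent of $T$ and depends on this ratio only logarithmically.

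The reason is that the weight $m/\epsilon_\ell$ and the required accuracy $\epsilon_\ell/8$ have a constant product. All early phases therefore have about the same length. Only about $H_{\kappa_l}$ of them pass before mixing becomes unnecessary.

### 3.1 A Variant Based on Linear Optimization

Checking (1) requires maximizing a convex quadratic, which can be intractable. SCPE2 is Algorithm 1 with three changes:

- it uses the randomized design of Appendix C;
- it sets $D_\ell=C_0d\log(1/\delta_\ell)$ for a large universal constant $C_0$;
- it uses $d(1+\Lambda)$ in place of $D$ in the definition of $\ell_\star$.

**Theorem 3.4.** Proposition 2.2 and Theorems 3.2 and 3.3 hold for SCPE2, with $\sqrt{dDT}$ replaced by $d\sqrt{(1+\Lambda)T}$ and $D+\log H$ replaced by $d(1+\Lambda+\log H)$. Phase $\ell$ solves $\mathrm{poly}(d,\log(1/\delta_\ell))$ linear maximization problems over $\mathcal A_\ell$, which is $\mathcal X$ intersected with at most $\ell$ halfspaces.

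## 4 Lower Bound

Fix $d\ge3$, $T\ge1$, $\alpha\in(0,1)$, $r\in(0,\frac14]$, $\kappa\in(0,\frac12]$ and $\delta\in(0,\frac1{10}]$. Call an instance *admissible* if it satisfies Assumptions 1–3 with $R=1$, $W=2$ and $r_l=r$. A policy is *$\delta$-safe* if, on every admissible instance, all rounds are safe with probability at least $1-\delta$. The policy may be told the baseline rewards and may be tuned to $\kappa$.

**Theorem 4.1.** For every $\delta$-safe policy there is an admissible instance with $\kappa_h\le\kappa$ on which, with probability greater than $\delta$,
$$R(T)\ge c\min\Big\{\kappa T,\ \sqrt{dDT}+(\kappa D+md)\frac{dH_\kappa}{m^2}\Big\}.$$
The instance has standard Gaussian noise and a fixed baseline with reward $r$. Its action set contains the unit ball, and $LS\le2$.

Let $\mathfrak R(\kappa)$ be the infimum of the numbers $U$ such that some $\delta$-safe policy has $\mathbb P(R(T)\le U)\ge1-\delta$ on all admissible instances with $\kappa_h\le\kappa$.

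**Corollary 4.2.** Suppose that $\log H_\kappa\le D$, and that either $\kappa\ge m$ or $\Lambda\le d$. Then, up to universal constants,
$$\mathfrak R(\kappa)\asymp\min\Big\{\kappa T,\ \sqrt{dDT}+(\kappa+m)\frac{dDH_\kappa}{m^2}\Big\}.$$
For $\kappa\ge m$, SCPE attains this rate without knowing $\kappa$.

*Proof.* Always playing the baseline is safe and has regret at most $\kappa T$. For $\kappa\ge m$, SCPE itself has regret at most $2\kappa T$ on $\mathcal E$. Theorem 3.2 gives the other upper bound. Under either alternative, $\kappa D+md\ge(\kappa+m)D/2$, so Theorem 4.1 matches. ∎

Without the conditions of the corollary, the two bounds differ by a factor $O(1+\log(H_\kappa/\delta)/d)$. This gives the fixed-confidence statement in the abstract. The constant $c$ from our proof is extremely small, and we have not tried to optimize it.

The first idea of the proof is to put the baseline at the tip of a circular cone on which only a narrow, unknown cap of directions is profitable. A learner that knows this direction to within an angle $\lambda$ can safely move a distance of only about $m/\lambda^2$. The resulting estimation problem looks the same at every angular scale, and there are about $H_\kappa$ scales. The second idea is that $\delta$-safety limits the growth of a log-determinant measure of information to $O(m^2/\Lambda)$ per round. This gives the dependence on $\delta$.

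## 5 Conclusion

We have shown that the stage-wise constraint adds a horizon-free term to the regret, and we have determined its order under the conditions of Corollary 4.2. The exact dependence on $\delta$ remains open when $\kappa<m$ and $\Lambda\gg d$. The role of $\log H_\kappa$ in very low dimension is also open. We do not treat vanishing noise, or the variant in [1] where the constraint has its own parameter.

## Appendix A: Proofs of Lemma 2.1 and Proposition 2.2

**Proof of Lemma 2.1.** We have $\langle x,\theta_\star\rangle=r_{b_t}+\rho_t(\Delta(x_{b_t})-\Delta(a))$.

If $x_{b_t}\notin\mathcal A_{\ell-1}$, then $x=a$ and $\Delta(x_{b_t})>\epsilon_{\ell-1}/2=\epsilon_\ell\ge\Delta(a)$. So $x$ is better than the baseline, and $\Delta(x)\le\epsilon_\ell$.

If $x_{b_t}\in\mathcal A_{\ell-1}$, then $\rho_t\epsilon_\ell\le m$, so the reward is at least $r_{b_t}-m$. Also $\Delta(x_{b_t})\le2\epsilon_\ell$, so $\Delta(x)\le2\epsilon_\ell$.

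In both cases the reward bound gives $\Delta(x)\le\kappa_h+m$. In a conservative round, $\kappa_l\le\Delta(x_{b_t})\le2\epsilon_\ell$ and $m<\epsilon_\ell$. ∎

**Proof of Proposition 2.2.** Condition on the history at the start of phase $\ell$ and on its schedule. Assume that (2) has held so far and that the phase fits within the horizon. The vectors $z_t$ are now fixed.

Let $\mu_t$ be the average expected reward of the two actions that could be played in round $t$. By Lemma 2.1 and Assumption 2, $\mu_t\in[0,1]$. Since $y_t=\mu_t+\frac12\rho_t\zeta_t\langle z_t,\theta_\star\rangle+\xi_t$,
$$2\zeta_ty_t/\rho_t=\langle z_t,\theta_\star\rangle+\eta_t,\qquad\eta_t=2\zeta_t(\mu_t+\xi_t)/\rho_t.$$
Both $\mu_t$ and $\rho_t$ are determined before $\zeta_t$ is drawn. Conditionally on the past and on $x_{b_t}$,
$$\mathbb Ee^{u\zeta_t(\mu_t+\xi_t)}\le e^{u^2R^2/2}\cosh(u\mu_t)\le e^{u^2\sigma^2/2}.$$
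So $\eta_t$ is conditionally $\nu$-sub-Gaussian with $\nu=2\sigma\epsilon_\ell/(\epsilon_\ell\wedge m)$. Hence $g=\nu^{-1}V^{-1/2}\sum\eta_tz_t$ satisfies
$$\mathbb Ee^{\langle u,g\rangle}\le e^{\|u\|^2/2}\quad\text{for all }u.\tag{3}$$
Integrating (3) over $u\sim N(0,I/2)$ gives $\mathbb Ee^{\|g\|^2/4}\le2^{d/2}$. By Markov's inequality, $\|g\|^2\le4D_\ell$ with probability at least $1-\delta_\ell$. In that case, for all $z\in\mathcal Z_\ell$,
$$|\langle z,\hat\theta_\ell-\theta_\star\rangle|=\nu|\langle z,V^{-1/2}g\rangle|\le2\nu\sqrt{dD_\ell/n_\ell}=\epsilon_\ell/8.\tag{4}$$

Since $x_\star\in\mathcal A_\ell$, the estimated gap in Step 4 is within $\epsilon_\ell/8$ of $\Delta(x)$. Every action with $\Delta(x)\le\epsilon_\ell/4$ therefore survives, and every survivor has $\Delta(x)\le\epsilon_\ell/2$. This is (2) for $\ell+1$. A union bound over the phases and Lemma 2.1 finish the proof. ∎

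## Appendix B: Proofs of Theorems 3.2 and 3.3

**Bounding Term I.** The phases $\ell>\ell_\star$ contribute at most $T\epsilon_{\ell_\star}\le\sigma\sqrt{dDT}$. For a phase $\ell=\ell_\star-i$ with $i\ge0$ and $\epsilon_\ell\le m$,
$$\epsilon_\ell T_\ell\le C\sigma^2d\,\big(D+\log(1+i)\big)\,2^{-i}/\epsilon_{\ell_\star}.$$
These terms sum to at most $C\sigma^2dD/\epsilon_{\ell_\star}\le C\sigma\sqrt{dDT}$.

**Bounding Term II.** For every $H\ge1$,
$$\sum_{\ell\ge0}\min\{1,2^{H-\ell}\}\,D_\ell\le CH(D+\log H).\tag{5}$$
To see this, recall that $D_\ell\le D+\log10+2\log(1+\ell)$. At most $2H$ indices satisfy $\ell\le H$. For the others, use $\log(1+\ell)\le\log(1+H)+\ell-H$ and sum the geometrically weighted tail.

When $\epsilon_\ell>m$, we have $T_\ell\le C\sigma^2dD_\ell/m^2$. Moreover,
$$\min\{2\epsilon_\ell,\kappa_h+m\}\le(\kappa_h+m)\min\{1,2^{H_{\kappa_h}-\ell}\}.$$
So (5) with $H=H_{\kappa_h}$ proves Theorem 3.2.

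**Counting conservative rounds.** By Lemma 2.1, they occur only in phases with $\epsilon_\ell>m$ and $\ell\le H_{\kappa_l}$. So (5) with $H=H_{\kappa_l}$ proves Theorem 3.3. ∎

## Appendix C: Proof of Theorem 3.4

A linear maximization over $\mathcal Z=\mathcal Z_\ell$ takes two maximizations over $\mathcal A_\ell$, and it returns a pair. The span of $\mathcal Z$ is found with $d$ such calls, each in a direction orthogonal to the points and null directions already found. We work in this span and assume that its dimension $d'$ is positive, the other case being trivial. We use two known results.

- **Barycentric spanners [18].** With $O(d^2\log(2d))$ linear optimizations, one finds $d'$ points of $\mathcal Z$ such that every point of $\mathcal Z$ is a linear combination of them with coefficients in $[-2,2]$.
- **Talagrand's comparison inequality** (see [19, Theorem 4.1]). Let $g$ satisfy (3), let $\mathcal S$ be a bounded symmetric set, and let $\chi\sim N(0,I)$. With probability at least $1-\delta'$,
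$$\sup_{u\in\mathcal S}\langle u,g\rangle\le C\Big(\mathbb E\sup_{u\in\mathcal S}\langle u,\chi\rangle+\sup_{u\in\mathcal S}\|u\|\sqrt{\log(2/\delta')}\Big).$$

**The design.** Start from the uniform distribution on a spanner, with second moment matrix $M$. Repeatedly draw $\chi\sim N(0,I)$ and compute a maximizer $z$ of $\langle z,M^{-1/2}\chi\rangle$ over $\mathcal Z$. If $\|z\|^2_{M^{-1}}>7d'$, mix $z$ into the design with weight $1/(d'+1)$. Stop after $K=\lceil4\log(3d^2/\delta_\ell)\rceil$ consecutive draws without an update.

Initially $\|z\|_{M^{-1}}^2\le4d'^2$ on $\mathcal Z$. By the AM–GM inequality, no design has determinant more than $(4d')^{d'}$ times the initial one. An update multiplies the determinant by at least $8(1+1/d')^{-d'}>e$. So there are at most $d'\log(4d')$ updates. This bounds the number of oracle calls. It also shows that the support has at most $3d^2$ points, so $T_\ell\le2n_\ell$ still holds.

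**Its accuracy.** At most $3d^2$ designs are visited. A design whose update probability exceeds $1/4$ is accepted with probability at most $(3/4)^K$. So, except with probability $\delta_\ell$, the final design has update probability at most $1/4$.

For such a design let $F(\chi)=\max_z\langle z,M^{-1/2}\chi\rangle$ and $\varrho=\max_z\|z\|_{M^{-1}}$. Since $\mathbb P(\|\chi\|>2\sqrt d)\le1/4$, we have $F\le2\sqrt7d\le6d$ with probability at least $1/2$. Also $F(\chi)\ge\varrho|\langle u,\chi\rangle|$ for some unit vector $u$. The median of $|N(0,1)|$ exceeds $2/3$, so $\varrho\le9d$. The Gaussian Poincaré inequality gives $\operatorname{Var}F\le\varrho^2$. A mean is within one standard deviation of a median, so $\mathbb EF\le15d$.

With $g$ as in Appendix A, the vector $\sqrt{n_\ell}M^{1/2}V^{-1/2}g$ satisfies (3), because $V\succeq n_\ell M$. Apply the comparison inequality with $\mathcal S=M^{-1/2}\mathcal Z$. Except with probability $\delta_\ell$,
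$$\max_{z\in\mathcal Z}|\langle z,\hat\theta_\ell-\theta_\star\rangle|\le C\nu d\sqrt{\log(1/\delta_\ell)/n_\ell}\le\epsilon_\ell/8,$$
provided $C_0$ is large enough. This replaces (4), and the total failure probability is at most $2\sum\delta_\ell<\delta$. The sums in Appendix B, with the new $D_\ell$, give the stated bounds. ∎

## Appendix D: Proof of Theorem 4.1

Fix a $\delta$-safe policy and put $k=d-1\ge2$.

### D.1 Two change-of-measure lemmas

Consider environments indexed by $w\in\mathbb R^k$, with standard Gaussian noise and mean rewards $\mu_w(x)=\mu_0(x)+\langle f(x),w\rangle$. They share the action set, the baseline and the baseline reward $r$. Let $P_w$ be the law of the interaction. Let $Q$ be the mixture of the $P_w$ over $w\sim N(0,I)$, as in the method of mixtures [3].

Let $\mathcal G_t$ record the history up to and including $x_t$, but not $y_t$. Let $\mathcal G_{T+1}$ record everything. With $f_t=f(x_t)$, put
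$$A_t=I+\sum_{i<t}f_if_i^\top,\qquad\Phi_t=\log\det A_t.$$
Then $\Phi_1=0$ and $0\le\Phi_{t+1}-\Phi_t\le\|f_t\|^2_{A_t^{-1}}\le\|f_t\|^2$.

Fix $w$ and let $Z_t=\sum_{i<t}(y_i-\mu_w(x_i))f_i$. On $\mathcal G_t$,
$$\frac{dP_{w+u}}{dP_w}=\exp\Big(\langle u,Z_t\rangle-\tfrac12u^\top(A_t-I)u\Big).\tag{6}$$
Multiply by the standard Gaussian density at $w+u$ and complete the square. As a function of $u$, the product is $\mathsf L_t$ times the density of $N(A_t^{-1/2}g_t,A_t^{-1})$, where
$$g_t=A_t^{-1/2}(Z_t-w),\qquad\mathsf L_t=\frac{dQ}{dP_w}\Big|_{\mathcal G_t}=\exp\frac{\|g_t\|^2-\|w\|^2-\Phi_t}{2}.\tag{7}$$

**Lemma D.1.** Let $\|w\|^2\le G$, let $\tau$ be a stopping time, and let $E\in\mathcal G_\tau$ be an event on which $\tau\le T+1$ and $\Phi_\tau\le G$. Then $P_w(E)\le e^GQ(E)$.

*Proof.* By (7), $\mathsf L_\tau\ge e^{-G}$ on $E$. ∎

**Lemma D.2.** Suppose that every environment $w'$ with $\|w'\|^2\le8\Lambda$ is admissible. Let $k\le G\le\Lambda/28$ and $\|w\|^2\le G$. With $P_w$-probability at least $1-7e^{-G/2}$, every round $t$ with $\Phi_t\le G$ and $\mu_w(x_t)\le r+m$ satisfies
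$$\Phi_{t+1}-\Phi_t\le32m^2/\Lambda.$$

*Proof.* Let $\tau$ be the first round with $\Phi_t\le G$, $\mu_w(x_t)\le r+m$ and $\|f_t\|_{A_t^{-1}}^2>32m^2/\Lambda$. It suffices to bound $P_w(\tau\le T)$.

On $\{\tau\le T,\ \|g_\tau\|^2>3G\}$ we have $\mathsf L_\tau\ge e^{G/2}$, so this event has probability at most $e^{-G/2}$.

Let $E=\{\tau\le T,\ \|g_\tau\|^2\le3G\}$. The action $x_\tau$ is unsafe in environment $w+u$ whenever $\langle f_\tau,u\rangle<-2m$. On $E$, the Gaussian $N(A_\tau^{-1/2}g_\tau,A_\tau^{-1})$ gives this halfspace probability at least
$$\mathbb P\big(N(0,1)>\sqrt{\Lambda/8}+\sqrt{3G}\big)\ge\tfrac13e^{-\Lambda/4-6G}.$$
Here we used $\mathbb P(N(0,1)>z)\ge e^{-z^2}/3$ for $z\ge0$. Also $\mathsf L_\tau\ge e^{-G}$ on $E$. So the probability of an unsafe round, averaged over $w'\sim N(0,I)$, is at least
$$\tfrac13e^{-\Lambda/4-7G}P_w(E)\ge\tfrac13e^{-\Lambda/2}P_w(E).$$
By $\delta$-safety, the same average is at most
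$$\delta+\mathbb P(\|w'\|^2>8\Lambda)\le\delta+2^{k/2}e^{-2\Lambda}\le2e^{-\Lambda}.$$
Hence $P_w(E)\le6e^{-\Lambda/2}\le6e^{-G/2}$. ∎

### D.2 The unconstrained term

Bounds of this type are classical (see [4, Chapter 24]). We include the high-probability form that we need.

**Lemma D.3.** On some instance of the kind described in Theorem 4.1, $R(T)\ge c\min\{\kappa T,\sqrt{dDT}\}$ with probability greater than $\delta$.

*Proof.* Take $\mathcal X=[-1,1]\times\{p\in\mathbb R^k:\|p\|\le1\}$, with baseline $(1,0)$. Let $\theta_\star=(r,\gamma\omega)$, where $\omega$ is a unit vector and
$$\gamma=\min\Big\{\kappa,\ T^{-1/2}\max\{k/16,\ \sqrt{k\Lambda}/2\}\Big\}.$$
Let $\bar p=\frac1T\sum p_t$. On $E_\omega=\{\langle\bar p,\omega\rangle\le1/2\}$ the regret is at least $\gamma T/2$. Suppose that, for every $\omega$, the event $E_\omega$ has probability at most $\delta$ in instance $\omega$. Draw $\omega$ uniformly.

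If $\gamma\le k/(16\sqrt T)$, apply Lemma D.1 with $G=k/16$, $f=\gamma p/\sqrt G$ and $w=\sqrt G\omega$. Here $\Phi_{T+1}\le T\gamma^2/G\le G$. A spherical cap $\{\omega:\langle\bar p,\omega\rangle>1/2\}$ has measure at most $e^{-k/8}$ [20, Lemma 2.2]. Averaging the bound for the complement of $E_\omega$ gives $0.9\le e^{k/16-k/8}\le e^{-1/8}$, which is false.

Otherwise $\gamma\le\frac12\sqrt{k\Lambda/T}$. Compare two joint laws of $\omega$ and the history: one with parameter $(r,0)$, and one with parameter $(r,\gamma\omega)$. The Kullback–Leibler divergence of the first with respect to the second is at most $\gamma^2T/(2k)\le\Lambda/8$. The event $E_\omega$ has probability at least $1/2$ under the first law and at most $\delta$ under the second. Data processing gives $\Lambda/2-\log2\le\Lambda/8$, which is false for $\delta\le1/10$. ∎

### D.3 The cone

Let $\gamma_0=e^{-320}$. In Sections D.3–D.5 assume $\gamma,m\in(0,\gamma_0]$, and put $\bar\gamma=\max\{\gamma,m\}$ and $h=\log(1/\bar\gamma)\ge320$. For $0\le s\le1$, $p\in\mathbb R^k$ with $\|p\|\le s$, and $v\in\mathbb R^k$, define
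$$x(s,p)=\frac2r\Big(r-(\tfrac12-\gamma)s,\ \frac p2\Big),\qquad\theta_v=\frac r2(1,v).$$
The action set consists of the points $x(s,p)$, and the baseline is $x(0,0)$. The mean reward is
$$r+\gamma s-\psi,\qquad\psi=\tfrac12(s-\langle p,v\rangle).$$

If $\|v\|\le2$, all mean rewards lie in $[r+\gamma-\frac32,\ r+\gamma+\frac12]$, so the instance is admissible. We may take $L=\sqrt2/r$ and $S=\sqrt5r/2$, so $LS\le2$. A point $(y_0,y)$ of the unit ball equals $x(s,ry)$ with $s=r(2-y_0)/(1-2\gamma)\in[r,1]$. So the action set contains the unit ball.

If $\|v\|=1$, then $\psi\ge0$, the baseline has gap $\gamma$, and the regret of $(s,p)$ is $\gamma(1-s)+\psi$. Safety means $\psi\le m+\gamma s$. Moreover,
$$\|p-sv\|^2\le2s^2-2s\langle p,v\rangle=4s\psi.\tag{8}$$

**Proposition D.4.**

(a) Let $T^\circ=\min\{T,\lfloor e^{-100}dDh/m^2\rfloor\}$. For some unit vector $v$, with probability greater than $\delta$, we have $s_t\le1/2$ for all $t\le T^\circ$. On this event $R(T)\ge\gamma T^\circ/2$.

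(b) Suppose $\gamma\le m$, and let $U=\min\{\gamma T/2,\ e^{-100}d^2h/m\}$. For some unit vector $v$, we have $R(T)>U$ with probability greater than $\delta$.

We prepare the proof with a prior on $v$.

**A multiscale prior.** Given $G\in[4k,\ kh/80]$, put
$$q=e^{-5G/k},\qquad\lambda_j=q^{j+1},\qquad J=\lfloor kh/(20G)\rfloor-1.$$
Then $J\ge kh/(40G)\ge2$ and $\lambda_J^2\ge\sqrt{\bar\gamma}$.

Within distance $\lambda_{j-1}/2$ of any unit vector $\bar v$, there are at least $e^{2G}$ unit vectors at mutual distance at least $8\lambda_j$. To see this, take a maximal $8\lambda_j$-separated subset of the ball of radius $\lambda_{j-1}/4$ in $\bar v^\perp$. By volume, it has at least $(32q)^{-(k-1)}\ge e^{4G(k-1)/k}\ge e^{2G}$ points. Lift it by $y\mapsto y+\sqrt{1-\|y\|^2}\,\bar v$, which does not decrease distances. Call the lifted points the *children* of $\bar v$ at level $j$.

Fix a unit vector $v_0$. For $j=1,\dots,J$, draw $v_j$ uniformly from the children of $v_{j-1}$, and set $v=v_J$. Then $\|v-v_j\|\le\lambda_j$ for all $j$.

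**Information at level $j$.** Condition on $\bar v=v_{j-1}$. Write $\lambda=\lambda_{j-1}$, and let $\Pi$ be the projection onto $\bar v^\perp$. Apply Section D.1 to the parameters $\bar v+\Gamma w$, where
$$\Gamma=\sqrt{2/G}\,(\lambda\Pi+\lambda^2\bar v\bar v^\top).$$
The features are $f_t^j=\Gamma p_t/2$. Denote the log-determinant by $\Phi_t^j$. Since $\|\Pi v\|\le\lambda$ and $|\langle v-\bar v,\bar v\rangle|\le\lambda^2/2$, the true $v$ corresponds to an index with $\|w\|^2\le G$.

By (8), $\|\Pi p_t\|^2\le8s_t\psi_t+2s_t^2\lambda^2$. Also $|\langle p_t,\bar v\rangle|\le s_t$. Hence
$$\|f_t^j\|^2\le\frac{z(8\psi_t+3z)}{2G},\qquad\text{where }z=s_t\lambda_{j-1}^2.\tag{9}$$

**Lemma D.5.** Let $\tau_j$ be a stopping time and $u_j$ a $\mathcal G_{\tau_j}$-measurable vector, both defined without reference to $v$. Call level $j$ *lucky* if
$$\tau_j\le T,\qquad\Phi^j_{\tau_j}\le G,\qquad\|u_j-v\|<3\lambda_j.$$
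Under the prior, level $j$ is lucky with probability at most $e^{-G}$.

*Proof.* Condition on $v_{j-1}$. For each child $v'$, let
$$E_{v'}=\{\tau_j\le T,\ \Phi^j_{\tau_j}\le G,\ \|u_j-v'\|<4\lambda_j\}.$$
These events are disjoint, and luck implies $E_{v_j}$. Given $v_j,\dots,v_J$, Lemma D.1 bounds the probability of $E_{v_j}$ by $e^GQ(E_{v_j})$, where $Q$ depends only on $v_{j-1}$. Now average over the at least $e^{2G}$ children. ∎

Finally, if round $t$ is safe and $s_t\lambda_j^2>m$, then (8) gives
$$\|p_t/s_t-v\|^2\le4(m/s_t+\gamma)<8\lambda_j^2.\tag{10}$$

### D.4 Proof of Proposition D.4(a)

**Case 1: $\Lambda/28\le kh/80$.** Use the prior with $G=\max\{4k,\Lambda/28\}$. For $0\le j\le J$, let $\tau_j$ be the first round with $s_t\lambda_j^2>m$, and let $u_j=p_{\tau_j}/s_{\tau_j}$. For $t<\tau_J$ we have $s_t\le m/\sqrt{\bar\gamma}\le1/2$ and $\gamma s_t\le m$. It therefore suffices to show that $\tau_J>T^\circ$ with probability greater than $\delta$ under the prior.

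If $G>4k$, then $G=\Lambda/28$, and $\|w'\|^2\le8\Lambda$ implies $\|\Gamma w'\|^2\le448q^2\le1$. So Lemma D.2 applies at every level.

Call a level $j\in\{1,\dots,J\}$ *bad* if it is lucky, or if $G>4k$ and the conclusion of Lemma D.2 fails for it. Each level is bad with probability at most $e^{-G}+7e^{-G/2}<0.15$. By Markov's inequality and $\delta$-safety, with probability at least $0.6$ all rounds are safe and at least $J/2$ levels are not bad. Work on this event and suppose that $\tau_J\le T^\circ$.

Before $\tau_J$, we have $\psi_t\le2m$ and the mean reward is at most $r+m$. For $t<\tau_{j-1}$, the quantity $z$ in (9) is at most $m$, so $\|f_t^j\|^2\le10mz/G$. For fixed $t$, these values of $z$ decrease geometrically in $j$ and sum to at most $2m$. Therefore
$$\sum_{j=1}^J\Phi^j_{\tau_{j-1}}\le20m^2T^\circ/G.\tag{11}$$

Let $j$ be a level that is not bad. By (10), $\|u_j-v\|<3\lambda_j$, so $\Phi^j_{\tau_j}>G$. For $\tau_{j-1}\le t<\tau_j$, as long as $\Phi_t^j\le G$,
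$$\Phi^j_{t+1}-\Phi^j_t\le10e^{80}m^2/G.$$
If $G=4k$, this follows from (9), because $z\le mq^{-2}=e^{40}m$. If $G>4k$, it follows from Lemma D.2. Summing until $\Phi^j$ first exceeds $G$ gives
$$G<\Phi^j_{\tau_{j-1}}+10e^{80}m^2(\tau_j-\tau_{j-1})/G.$$
Now sum over these levels and use (11). We obtain $JG/2\le11e^{80}m^2T^\circ/G$. Since $J\ge kh/(40G)$, $k\ge d/2$ and $G\ge D/56$, it follows that $T^\circ\ge e^{-92}dDh/m^2$. This contradicts the definition of $T^\circ$.

**Case 2: $\Lambda/28>kh/80$.** Put $G=kh/80$ and $\eta^2=12\bar\gamma$. Fix a unit vector $\bar v$, and let $\Pi$ be the projection onto $\bar v^\perp$. Apply Section D.1 to the parameters
$$\sqrt{1-\eta^2}\,\bar v+\Pi w/\sqrt{8\Lambda},$$
which are admissible for $\|w\|^2\le8\Lambda$.

For $w=0$ the mean reward is at most $r+s(\gamma-\eta^2/4)\le r-2\bar\gamma s$. So every safe action has $s\le1/2$. Since $\Lambda\ge D/2$, we have $T^\circ\le G\Lambda/(32m^2)$. By $\delta$-safety, Lemma D.2 and induction on $t$, the event
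$$E=\{s_t\le1/2\text{ for all }t\le T^\circ,\ \ \Phi_{T^\circ+1}\le G\}$$
satisfies $P_0(E)\ge0.9-7e^{-4}\ge1/2$.

Let $\omega$ be uniform on the unit sphere of $\bar v^\perp$. The index $w=\eta\sqrt{8\Lambda}\,\omega$ corresponds to a unit vector $v$. Write $A=A_{T^\circ+1}$. Pairing $\omega$ with $-\omega$ in (6) gives
$$\mathbb E_\omega\frac{dP_w}{dP_0}\ge\mathbb E_\omega\exp(-48\bar\gamma\Lambda\,\omega^\top A\omega).$$
The matrix $A$ fixes $\bar v$. Computing the volume of an ellipsoid in $\bar v^\perp$ in polar coordinates therefore gives
$$\mathbb E_\omega(\omega^\top A\omega)^{-(k-1)/2}=(\det A)^{-1/2}.$$
On $E$ the right side is at least $e^{-G/2}$, and the integrand is at most $1$. Put $a=e^{2G/(k-1)}\le\bar\gamma^{-1/20}$. Then on $E$,
$$\mathbb P_\omega(\omega^\top A\omega\le a)\ge e^{-G/2}-e^{-G}\ge e^{-G}.$$
Using $G\le\Lambda/28$, $48\bar\gamma^{19/20}\le1/28$ and $\Lambda\ge224$, we conclude that
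$$\mathbb E_\omega P_w(E)\ge\tfrac12\exp(-G-48\bar\gamma^{19/20}\Lambda)\ge\tfrac12e^{-\Lambda/14}>\delta.$$
Some $\omega$ therefore gives the claim. ∎

### D.5 Proof of Proposition D.4(b)

Use the prior with $G=4k$, so that $q=e^{-20}$. Put $b=8U/J$ and $\tau_0=1$. Let $\tau_j$ be the first round $t\in[\tau_{j-1},T]$ with
$$s_t\lambda_j^2>m\qquad\text{or}\qquad\lambda_j^2\sum_{\tau_{j-1}\le i<t}s_i>b,$$
and let $\tau_j=\infty$ if there is none. Write $I_j=\{t\le T:\tau_{j-1}\le t<\tau_j\}$. Then
$$s_t\lambda_j^2\le m\ \text{ for }t\in I_j,\qquad\lambda_j^2\sum_{t\in I_j}s_t\le b+m.\tag{12}$$
Let $u_j=p_{\tau_j}/s_{\tau_j}$ if the first stopping condition holds at $\tau_j$. Otherwise let $u_j=\sum_{I_j}p_t\big/\sum_{I_j}s_t$.

By Lemma D.5, with probability at least $0.9-2e^{-8}$, all rounds are safe and fewer than $J/2$ levels are lucky. Work on this event and suppose that $R(T)\le U$. Then $\sum_t\psi_t\le U$.

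If $\tau_J=\infty$, the sets $I_j$ cover all rounds. Since $b\le2mT$, (12) gives
$$\sum_ts_t\le2(b+m)/\sqrt m\le6\sqrt m\,T<T/2.$$
Then $R(T)>\gamma T/2\ge U$, a contradiction. So $\tau_J\le T$.

At most $J/8$ levels have $\sum_{I_j}\psi_t>b$. Every other level has $\|u_j-v\|<3\lambda_j$. This follows from (10) under the first stopping condition, and from (8) applied to $\sum_{I_j}(s_t,p_t)$ under the second. So at least $3J/8$ levels have $\Phi^j_{\tau_j}>G$.

For $t\in I_i$, (9) and (12) give
$$\sum_{j\ge i}\|f_t^j\|^2\le e^{80}m\,(8\psi_t+3s_t\lambda_i^2)/G.$$
Summing over $i$ and $t$,
$$\frac{3JG}8\le\sum_j\Phi^j_{\tau_j}\le\frac{e^{80}m\,(32U+3Jm)}G.$$
Since $3e^{80}m^2\le G^2/8$, we get
$$U\ge\frac{JG^2}{128e^{80}m}\ge e^{-89}\,\frac{d^2h}m.$$
This contradicts the definition of $U$. So $R(T)>U$ with probability greater than $\delta$ under the prior, and hence for some fixed $v$. ∎

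### D.6 Completing the proof

Put $X=\sqrt{dDT}$, $Y=\kappa dDH_\kappa/m^2$ and $Y'=d^2H_\kappa/m$. We have
$$\min\{\kappa T,X+Y+Y'\}\le3\max\{\kappa T\wedge X,\ \kappa T\wedge Y,\ \kappa T\wedge Y'\}.$$
It suffices to give an instance for each of the three terms on the right. Lemma D.3 handles $X$.

If $m>\gamma_0$, then $Y+Y'\le CdD$. Hence $\kappa T\wedge(Y+Y')\le\sqrt{CdDT}$, and Lemma D.3 handles the other two terms as well.

If $m\le\gamma_0$, take $\gamma=\kappa\wedge\gamma_0$. Then $\gamma_0\kappa\le\gamma\le\kappa$ and $h\ge H_\kappa/2$, so Proposition D.4(a) handles $Y$. When $\kappa\ge m$, we have $Y'\le Y$. When $\kappa<m$, we have $\gamma=\kappa<m$, and Proposition D.4(b) handles $Y'$. ∎
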